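# Which Minimizer Does Variance Reduced Langevin Dynamics Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic variance reduced gradient Langevin dynamics (SVRG-LD) on $M$-smooth nonconvex finite sums as the inverse temperature $\beta$ tends to infinity, with the step size $\eta$, batch size $B$ and epoch length $L$ held fixed. We find a sharp threshold at $(1+\eta M)^L=3$. Below it, SVRG-LD selects any sufficiently deep global minimizer. If $\eta LM$ is small enough, its stationary optimization error is $O(1/\beta)$, even with $B=1$. Above the threshold, depth gives no guarantee. Each minimizer $a$ has a tail index $\kappa(a)$, determined by the component Hessians at $a$. When the indices are finite and an accessibility condition holds, the stationary mass near $a$ is proportional to $\beta^{\kappa(a)/2+o(1)}$, whatever the function values are. In dimension at least two, any local minimizer of any smooth dissipative Morse objective can be made the limit by changing only how the objective is split into components. We also give a two-component example on which full gradient and stochastic gradient Langevin dynamics select the global minimizer and SVRG-LD does not.

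## 1 Introduction

This paper concerns the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),$$
where $F$ may have several local minimizers. Following Raginsky et al. [2], Xu, Chen, Zou and Gu [1] analyzed three algorithms for it: gradient Langevin dynamics (GLD), its stochastic gradient version (SGLD), and the variance reduced version SVRG-LD of Dubey et al. [3]. They treat $\beta$ as a constant and compare all three with one *almost minimizer*, a sample from the Gibbs law proportional to $e^{-\beta F}$. Its excess value is $O(d\log(\beta+1)/\beta)$, so a better solution requires a lower temperature.

For SGLD with a fixed step size, lowering the temperature generally leaves an error caused by mini-batch noise. SVRG-LD is different: without the injected noise, every critical point of $F$ is a fixed point for every choice of mini-batches. One may therefore hope to cool it without retuning it. This leads to our question:

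*With $\eta$, $B$ and $L$ fixed, on which minimizer does SVRG-LD concentrate as $\beta\to\infty$?*

Existing guarantees do not cover this limit. For example, Kinoshita and Suzuki [4], who improve on [1, 5], require $B\ge L$ and $\eta\lesssim\alpha/(\beta M^2L)$. Here $\alpha$ is the log-Sobolev constant of the Gibbs law, which is exponentially small in $\beta$ when there are several wells. The step size in the recent GLD bounds of Naldi et al. [6] also scales with this constant.

### 1.1 Our Contributions

- **Short epochs.** We prove that SVRG-LD selects the global minimizer, with stationary error $O(1/\beta)$, for every batch size and for a step size independent of $\beta$ (Theorem 3.4).
- **Long epochs.** We prove a different selection rule, in which tail indices replace function values. The selected minimizer is reached in time polynomial in $\beta$ (Theorem 3.5).
- **Sharpness and universality.** The threshold $(1+\eta M)^L=3$ cannot be raised, for any batch size. With long epochs, the splitting of $F$ into components can dictate the selected minimizer (Theorem 3.7).
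- **Separation from GLD and SGLD.** Variance reduction alone can cause the wrong selection, already when $\beta$ is a constant multiple of $L$ (Theorem 3.8).

### 1.2 Additional Related Work

Multiplicative noise produces power laws [7], a mechanism studied for SGD in [8, 9]. Closest in spirit to Theorem 3.5 are [10, 11], which derive power-law escape rates and a preference for flat minima in diffusion models of SGD. Wang et al. [12] prove a selection result when the noise is assumed to be heavy tailed. Azizian et al. [13] describe the long-run law of SGD as $\eta\to0$. They require nondegenerate gradient noise, which SVRG does not have. Our results concern the exact algorithm with a fixed step size.

We use three existing ideas. The short-epoch analysis follows the quasi-potential method of Freidlin and Wentzell [14], developed in discrete time by Kifer [15]. Local estimates through moment Lyapunov exponents go back to Baxendale and Stroock [16], and Chemnitz and Engel [17] used them to study the stability of SGD. The reduction of matrix products to irreducible blocks follows Feng and Käenmäki [18]. We prove the versions that we need.

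### 1.3 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathcal B(a,r)$ for an open ball. We put $F^*=\min F$ and
$$\sigma=\beta^{-1/2}\le1,\qquad h=\eta L,\qquad \tau=\eta LM,\qquad q=(1+\eta M)^L .$$
Constants $c,C>0$ may change between lines. Unless stated otherwise, they may depend on the problem, on $\eta,B,L$, and on radii and exponents already fixed. They never depend on $\beta$ or on time.

For a standard Gaussian vector $\xi$ and a symmetric Borel set $K$, symmetrizing the density gives
$$\mathbb P(\sigma\xi\in v+K)\ge e^{-\beta|v|^2/2}\,\mathbb P(\sigma\xi\in K).\tag{1.1}$$

## 2 Review of SVRG-LD

Let $I_k$ be independent uniform subsets of $\{1,\dots,n\}$ of size $B$, and put $f_I=B^{-1}\sum_{i\in I}f_i$. Starting at $Z_0=0$, SVRG-LD performs, for $sL\le k<(s+1)L$,
$$Z_{k+1}=Z_k-\eta\big(\nabla f_{I_k}(Z_k)-\nabla f_{I_k}(Z_{sL})+\nabla F(Z_{sL})\big)+\sqrt{2\eta/\beta}\,\epsilon_k,$$
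with independent standard Gaussian vectors $\epsilon_k$. The case $L=1$ is GLD. Replacing the bracket by $\nabla f_{I_k}(Z_k)$ gives SGLD.

The snapshots $W_s=Z_{sL}$ form a Markov chain
$$W_{s+1}=\Psi_{\omega_s}(W_s,\sigma\xi_s),\tag{2.1}$$
where $\omega_s$ lists the mini-batches of the epoch and $\xi_s\in\mathbb R^{dL}$ lists its Gaussian vectors. We call $T_\omega=\Psi_\omega(\cdot,0)$ a *noiseless epoch*. Under Assumption 3.1 below, the chain has the following properties.

**(P)** The finitely many maps $\Psi_\omega$ are $C^1$ and globally Lipschitz. Each $T_\omega$ fixes every critical point of $F$. The last Gaussian vector of an epoch enters additively.

## 3 Main Theory

We make three assumptions.

**Assumption 3.1 (Smoothness).** Each $f_i$ is $C^2$, with $\|\nabla^2f_i\|\le M$.

**Assumption 3.2 (Dissipative and Morse).** For some $m,b>0$, we have $\langle\nabla F(x),x\rangle\ge m|x|^2-b$ for all $x$. The Hessian of $F$ is invertible at every critical point.

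The set $\mathcal C$ of critical points is then finite. We write $N=|\mathcal C|$ and suppose $N\ge2$. Let $\chi$ be the least constant such that
$$\mathbb E|\nabla(f_I-F)(x)-\nabla(f_I-F)(y)|^2\le\chi M^2|x-y|^2\quad\text{for all }x,y.$$
The variance formula for sampling without replacement gives $\chi\le1/B$.

**Assumption 3.3 (Step size).** We have $\eta M\le1$, and either $q<3$ or $16\chi L^2(\eta M)^3\le1$.

The second alternative is the usual scaling for nonconvex SVRG [19]. It permits any value of $\tau$ once $\eta$ is small.

Under these assumptions $(W_s)$ has a unique invariant law $\nu_\beta$ (Lemma 4.1). We say that the algorithm **selects** $a$ if $\nu_\beta\to\delta_a$ weakly as $\beta\to\infty$. If the global minimizer $x^*$ is unique, we define the gap and the spread of the other critical values by
$$\Delta=\min_{\mathcal C\setminus\{x^*\}}F-F^*,\qquad \Gamma=\max_{\mathcal C\setminus\{x^*\}}F-\min_{\mathcal C\setminus\{x^*\}}F.$$

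**Theorem 3.4 (Short epochs).** There is an absolute constant $C_0\ge1$ with the following property. Let Assumptions 3.1–3.3 hold, let $x^*$ be unique, and let $q<3$. Suppose that
$$\text{(a)}\quad\Delta>\frac{C_0N\Gamma}{(3-q)^3}\qquad\text{or}\qquad\text{(b)}\quad\eta LM\le\frac{\Delta}{C_0N^2(\Delta+\Gamma)}.$$
Then, for every $B\ge1$, SVRG-LD selects $x^*$, and
$$\lim_{s\to\infty}\mathbb E F(Z_{sL})-F^*=O(1/\beta).$$

Condition (b) can be met for every such objective, and it involves neither $\beta$ nor a spectral gap.

To describe long epochs, fix $a\in\mathcal C$ and put $H=\nabla^2F(a)$ and $H_I=\nabla^2f_I(a)$. For $\omega=(I_0,\dots,I_{L-1})$, the Jacobian of $T_\omega$ at $a$ is
$$A_\omega=\mathrm{Id}-\eta\sum_{k=0}^{L-1}(\mathrm{Id}-\eta H_{I_{L-1}})\cdots(\mathrm{Id}-\eta H_{I_{k+1}})\,H .$$
Let $\Pi_s=A_{\omega_s}\cdots A_{\omega_1}$ be a product of independent copies. The **tail index** $\kappa(a)$ is defined by
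$$\rho_a(p)=\lim_{s\to\infty}(\mathbb E\|\Pi_s\|^p)^{1/s},\qquad\kappa(a)=\inf\{p>0:\rho_a(p)>1\}\in[0,\infty].$$
By submultiplicativity, the limit exists and equals the infimum over $s$.

A local minimizer is **accessible** if every noncritical point can be brought arbitrarily close to it by a finite composition of noiseless epochs. Fix balls $U_a$ centered at the critical points, with disjoint closures.

**Theorem 3.5 (Long epochs).** Let Assumptions 3.1–3.3 hold.

(i) Suppose all local minimizers are accessible and have finite index, and let $\kappa^*$ be the largest index. Then, for every local minimizer $a$,
$$\nu_\beta(U_a)=\beta^{(\kappa(a)-\kappa^*)/2+o(1)}.$$

(ii) Suppose a local minimizer $\bar a$ is accessible and $\kappa':=\max_{a\in\mathcal C\setminus\{\bar a\}}\kappa(a)<\kappa(\bar a)$. Then SVRG-LD selects $\bar a$. Moreover, for every $\delta>0$ there is $\gamma>0$ such that
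$$\sup_{s\ge\beta^{\kappa'/2+\delta}}\big|\mathbb EF(Z_{sL})-F(\bar a)\big|=O(\beta^{-\gamma}).$$

**Remark 3.6.** Finite indices do not require unusual components. If some $A_\omega$ has spectral radius $\varrho>1$, then $\rho_a(p)\ge\mathbb P(\omega)\varrho^p$, so $\kappa(a)<\infty$. Repeating one mini-batch gives $A_\omega=\mathrm{Id}-\varphi(H_I)H$, where
$$\varphi(t)=\eta\sum_{k=0}^{L-1}(1-\eta t)^k.$$
Thus a minimizer has finite index if some $H_I$ has an eigenvalue $t$ with $\varphi(t)\lambda_{\min}(H)>2$. For a generalized linear model with ridge parameter $t$ and $B<d$, this holds for all large $L$ whenever $\lambda_{\min}(H)>2t$.

Next we show that the restriction $q<3$ is sharp, and that with long epochs the objective alone does not determine the limit.

**Theorem 3.7 (Sharpness and universality).** Let $\eta M\le1$ and $B\ge1$.

(i) If $q>3$, there are finite sums on $\mathbb R^2$ satisfying Assumptions 3.1–3.3, with $N=3$ and $\Delta/\Gamma$ arbitrarily large, on which SVRG-LD selects the non-global minimizer.

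(ii) Let $d\ge2$, and let $F$ be any $C^2$, $(M/3)$-smooth function satisfying Assumption 3.2. There is $\tau_1=\tau_1(F,M)$ such that the following holds whenever $\eta LM\ge\tau_1$. For every local minimizer $\bar a$ and all large $n$, there is a splitting $F=\frac1n\sum_if_i$ satisfying Assumptions 3.1–3.3 for which SVRG-LD selects $\bar a$.

In both cases the polynomial time bound of Theorem 3.5(ii) holds.

These splittings are designed for the purpose. Our last result needs only two multiples of $F$.

**Theorem 3.8 (Two components).** There is a $1$-smooth double well $F$ on $\mathbb R$, with global minimizer $0$ and a non-global minimizer $\bar a$, with the following property. Take
$$f_1=0.1F,\qquad f_2=1.9F,\qquad B=1,\qquad L\ge6000,\qquad\eta=6/L.$$
Then Assumptions 3.1–3.3 hold with $M=2$. GLD and SGLD with step size $\eta$ select $0$, whereas SVRG-LD selects $\bar a$. More precisely, for every $r>0$,
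$$\nu_\beta\big(\mathcal B(\bar a,r)\big)\ge1-CL/\beta,\tag{3.1}$$
where $C$ depends only on $F$ and $r$.

**Remark 3.9.** These results are compatible with [1, 4, 5], where the algorithm is tuned after $\beta$ is fixed. In the example, (3.1) shows that with $\eta L=6$ the retuning $\eta=O(1/\beta)$ is necessary for SVRG-LD. GLD and SGLD do not need it there.

## 4 Proof of the Main Results

### 4.1 Roadmap of the Proof

A given finite sequence of mini-batches has probability independent of $\beta$. A Gaussian displacement of fixed size has probability $e^{-\Theta(\beta)}$. For $q<3$, no choice of mini-batches increases $F$ over a noiseless epoch, so every climb needs an exponentially unlikely Gaussian displacement. For $q>3$, mini-batches may amplify a displacement of size $\sigma$ to size one in $O(\log\beta)$ epochs, which has polynomially small probability. The lemmas below make this precise and are proved in Appendix B.

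**Descent in expectation**

**Lemma 4.1.** Under Assumptions 3.1–3.3, for $0\le\sigma\le1$,
$$\mathbb E_xF(W_1)\le F(x)-c|\nabla F(x)|^2+C\sigma^2.\tag{4.1}$$
Under the second alternative of Assumption 3.3, one may take $c=7\eta/16$ and $C=(\tau+1)d$. For $\sigma>0$ there is a unique invariant law $\nu_\beta$. It has a positive density and satisfies $\int|\nabla F|^2d\nu_\beta\le C\sigma^2/c$. The law of $W_s$ converges to $\nu_\beta$. The means $\mathbb EF(W_s)$ converge to $\int Fd\nu_\beta$ and are bounded uniformly in $s$ and $\sigma$.

We also use the following bound, valid for a local minimizer $a$ and small $r$:
$$F-F(a)\le C|\nabla F|^2+C\sum_{a'\in\mathcal C\setminus\{a\}}\mathbf 1_{\mathcal B(a',r)}.\tag{4.2}$$
It follows from nondegeneracy near $a$, from dissipativity and smoothness near infinity, and from compactness elsewhere.

**Short epochs: the cost of a transition**

Define the action
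$$J(x,y)=\min\{|v|^2/2:\Psi_\omega(x,v)=y\text{ for some }\omega\}.$$
Let $S(a,a')$ be the infimum of $\sum_jJ(x_j,x_{j+1})$ over finite paths from $a$ to $a'$. It satisfies the triangle inequality.

**Lemma 4.2.** Let $q<3$. With $g=\nabla F(x)$ and $\Lambda=C/(3-q)$ for an absolute constant $C$,
$$\begin{aligned}F(y)-F(x)+h|g|^2/\Lambda&\le\Lambda J(x,y),\\ J(x,y)&\le\Lambda\big(|y-x|^2/h+h|g|^2\big),\\ J(y,x)&\le\Lambda\big(J(x,y)+h|g|^2\big).\end{aligned}\tag{4.3}$$
If $\tau\le1$, then also, with $C$ absolute,
$$J(y,x)\le J(x,y)+F(x)-F(y)+C\tau\big(J(x,y)+h|g|^2\big).\tag{4.4}$$

**Lemma 4.3.** Consider any chain (2.1) satisfying (P) and (4.3).

(a) Join $a,a'\in\mathcal C$ when $S(a,a')=0$ or $S(a',a)=0$. This graph is connected. If $S(a,a')=0$, then $S(a',a)\le\Lambda^2(F(a)-F(a'))$.

(b) For every $\varepsilon>0$, all small $r$, all large $\beta$, and every partition of $\mathcal C$ into nonempty sets $\mathcal C_1,\mathcal C_2$,
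$$\max\nu_\beta(\mathcal B(a,r))\,e^{-\beta S(a,a')}\le e^{\varepsilon\beta}\max\nu_\beta(\mathcal B(a',r))\,e^{-\beta S(a',a)},$$
where both maxima are over $a\in\mathcal C_1$ and $a'\in\mathcal C_2$.

**Long epochs: time spent near a critical point**

Fix a closed ball $\mathcal K$ containing every $U_a$, so large that (4.1) gives $\mathbb E_xF(W_1)\le F(x)-1$ outside it. Put $\mathcal D_r=\mathcal K\setminus\bigcup_{a\in\mathcal C}\mathcal B(a,r)$.

**Lemma 4.4.** Let Assumptions 3.1–3.3 hold. In (b) and (c), first $p$ is fixed, then $r$ is sufficiently small, and then $\sigma$ is sufficiently small.

(a) Local minimizers have $\kappa>2$. All other critical points have $\kappa\le1$.

(b) Let $a$ be a local minimizer, let $0<p<\kappa(a)$, and let $\mathcal T$ be the exit time from $\mathcal B(a,r)$. For some $\theta\in(0,1)$, all $x\in\mathcal B(a,r)$ and all $t$,
$$\mathbb P_x(\mathcal T\le t)\le C(|x-a|^p+t\sigma^p),\qquad\mathbb E_x[|W_t-a|^p;\mathcal T>t]\le C(\theta^t+\sigma^p).$$

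(c) Let $a\in\mathcal C$ and $p>\kappa(a)$. From every point of $\mathcal B(a,r)$, the chain visits $\mathcal D_r$ within $C\log(1/\sigma)$ epochs with probability at least $c\sigma^p$.

**Constructing a splitting**

A *program* is a list $Q_0,\dots,Q_{L-1}$ of symmetric matrices of norm less than $M$. It acts by $x\mapsto x+u_L$, where
$$u_0=0,\qquad u_{k+1}=u_k-\eta\nabla F(x)-\eta Q_ku_k.$$
A constant program acts by $x\mapsto x-\varphi(Q)\nabla F(x)$. Since $\varphi(M)\le1/M$ and $\varphi(-M)=(q-1)/M$, programs realize every map
$$x\mapsto x-P\nabla F(x),\qquad P\text{ symmetric with spectrum in }\big(1/M,\,(q-1)/M\big).\tag{4.5}$$

**Lemma 4.5.** Let $F\in C^2$ satisfy Assumption 3.2, with $\sup\|\nabla^2F\|<M\le1/\eta$. Let $\bar a$ be a local minimizer with $\nabla^2F\succ0$ on the closure of $\mathcal B(\bar a,r_1)$. Suppose a finite set of programs has two properties:

1. Every noncritical point is brought into $\mathcal B(\bar a,r_1)$ by a composition of these programs and blocks of $L$ gradient descent steps of size $\eta$.
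2. At every other local minimizer, some program has a Jacobian of spectral radius greater than one.

Then, for every $B$ and all large $n$, some splitting of $F$ satisfies Assumptions 3.1–3.3 and the hypotheses of Theorem 3.5(ii).

### 4.2 Proof of Theorems 3.4, 3.5 and 3.7

**Proof of Theorem 3.4.** It suffices to prove $\nu_\beta(\mathcal B(a,r))\le e^{-c\beta}$ for some small $r$, all critical points $a\ne x^*$ and all large $\beta$. Lemma 4.1 and (4.2) then give $\int Fd\nu_\beta-F^*=O(1/\beta)$, which implies selection.

(a) Summing the first line of (4.3) gives $S(x^*,a)\ge\Delta/\Lambda$ for $a\ne x^*$. Take a simple path from $a$ to $x^*$ in the graph of Lemma 4.3(a). Its last edge has cost zero towards $x^*$, and each other edge has cost at most $\Lambda^2\Gamma$. Hence $S(a,x^*)\le\Lambda^2N\Gamma$. Lemma 4.3(b) with $\mathcal C_2=\{x^*\}$ gives
$$\nu_\beta(\mathcal B(a,r))\le\exp\big(\beta(\varepsilon+\Lambda^2N\Gamma-\Delta/\Lambda)\big).$$
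For small $\varepsilon$, the exponent is negative whenever $\Delta>\Lambda^3N\Gamma$.

(b) Here $\tau\le1$, so $q\le e$ and $\Lambda$ is bounded by an absolute constant. By Lemma 4.3(a), $S(a,a')\le\Lambda^2N(\Delta+\Gamma)$ for all pairs. Along a path from $a$ to $a'$, (4.3) gives
$$\sum_jh|\nabla F(x_j)|^2\le\Lambda^2\sum_jJ(x_j,x_{j+1})+\Lambda(\Delta+\Gamma).$$
Reverse a nearly optimal path and sum (4.4). With $C$ absolute, this gives
$$|S(a,a')-S(a',a)+F(a)-F(a')|\le\gamma:=C\tau N(\Delta+\Gamma).$$

Put $D(a)=\beta^{-1}\log\nu_\beta(\mathcal B(a,r))+F(a)$. For any partition, the pair attaining the right-hand maximum in Lemma 4.3(b) satisfies $D(a)-D(a')\le\gamma+\varepsilon$. Let $\mathcal C_1$ consist of the $j$ points with largest $D$, for each $j<N$ in turn. It follows that consecutive ordered values of $D$ differ by at most $\gamma+\varepsilon$. Therefore, for $a\ne x^*$,
$$\nu_\beta(\mathcal B(a,r))\le\exp\big(-\beta(\Delta-N\gamma-N\varepsilon)\big).$$
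Condition (b) with $C_0$ large gives $N\gamma\le\Delta/2$. $\square$

**Proof of Theorem 3.5.** Let $\bar a$ be accessible. Fix $0<p'<\kappa(\bar a)$ and a small $r$. By Lemma 4.4(b), there is $r'<r$ such that, from $\mathcal B(\bar a,r')$, the chain stays in $\mathcal B(\bar a,r)$ for $t'=\lfloor c\sigma^{-p'}\rfloor$ epochs with probability at least $1/2$.

The set $\mathcal D'=\mathcal D_r\cup(\overline{\mathcal B}(\bar a,r)\setminus\mathcal B(\bar a,r'))$ is compact and contains no critical point. Each of its points is sent into $\mathcal B(\bar a,r')$ by finitely many noiseless epochs. The same mini-batches work for nearby points and small noise. A finite cover therefore gives $k\ge1$ and $c>0$, independent of $\sigma$, such that
$$\mathbb P_x\big(W_j\in\mathcal B(\bar a,r')\text{ for some }j\le k\big)\ge c\qquad(x\in\mathcal D').\tag{4.6}$$

(i) For the stationary chain indexed by $\mathbb Z$, and $k\le i\le t'$, let
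$$E_i=\{W_{-i}\in\mathcal D_r,\ W_j\in\mathcal B(\bar a,r)\text{ for }k-i\le j\le0\}.$$
Each $E_i$ has probability at least $c\,\nu_\beta(\mathcal D_r)$ and implies $W_0\in\mathcal B(\bar a,r)$. Since $E_i$ and $E_{i'}$ are disjoint when $|i-i'|\ge k$, at most $k$ of these events occur together. Summing over $i$ gives
$$\nu_\beta(\mathcal D_r)\le C\sigma^{p'}\nu_\beta(\mathcal B(\bar a,r)).$$
For $a\in\mathcal C$ and $p>\kappa(a)$, Lemma 4.4(c), stationarity and a union bound give
$$c\sigma^p\nu_\beta(\mathcal B(a,r))\le C\log(1/\sigma)\,\nu_\beta(\mathcal D_r).$$
Since $U_a\subset\mathcal B(a,r)\cup\mathcal D_r$, we obtain
$$\nu_\beta(U_a)\le C\sigma^{p'-p}\log(1/\sigma)\,\nu_\beta(U_{\bar a}).$$

Let $p\downarrow\kappa(a)$ and $p'\uparrow\kappa(\bar a)$. When $a$ is also a minimizer, exchanging the two points shows that their mass ratio is $\beta^{(\kappa(a)-\kappa(\bar a))/2+o(1)}$. If $\kappa(\bar a)=\kappa^*$, then Lemma 4.4(a) and the last display give $\nu_\beta(U_a)\le\beta^{o(1)}\nu_\beta(U_{\bar a})$ for every $a\in\mathcal C$. Lemma 4.1 gives $\sum_a\nu_\beta(U_a)\to1$, so $\nu_\beta(U_{\bar a})=\beta^{o(1)}$. This proves (i).

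(ii) Choose $\kappa'<p<p''<p'<\kappa(\bar a)$ with $p''<\kappa'+2\delta$. Let $\mathcal H$ be the hitting time of $\mathcal B(\bar a,C_1\sigma)$. For large $C_1$, Lemma 4.4(b) and Markov's inequality show that $\mathcal H\le C\log(1/\sigma)$ with probability at least $1/4$ from $\mathcal B(\bar a,r')$. Together with (4.6) and Lemma 4.4(c), this gives
$$\mathbb P_x\big(\mathcal H\le C\log(1/\sigma)\big)\ge c\sigma^p\qquad(x\in\mathcal K).$$
By optional stopping, the mean time to reach $\mathcal K$ from $x$ is at most $F(x)-F^*$. By (4.1), one such attempt followed by a return to $\mathcal K$ has mean duration $O(\log(1/\sigma))$. Repeating attempts gives
$$\mathbb E_x\mathcal H\le F(x)-F^*+C\sigma^{-p}\log(1/\sigma).$$

Put $t=\lceil\sigma^{-p''}\rceil$ and let $s\ge t$. If $W_s\notin\mathcal B(\bar a,r)$, then during $[s-t,s]$ the chain either misses $\mathcal B(\bar a,C_1\sigma)$, or hits it and later leaves $\mathcal B(\bar a,r)$. Markov's inequality, the bound on $\mathbb EF(W_{s-t})$ and Lemma 4.4(b) give
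$$\mathbb P(W_s\notin\mathcal B(\bar a,r))\le C\sigma^{p''-p}\log(1/\sigma)+C\sigma^{p'-p''}\le C\beta^{-\gamma}$$
for some $\gamma\in(0,1)$. As $r$ can be arbitrarily small, $\bar a$ is selected.

Finally, let $e_s=\mathbb EF(W_s)-F(\bar a)$. For $s\ge t$ we have $e_s\ge-C\beta^{-\gamma}$, while (4.1) and (4.2) give $e_{s+1}\le(1-c)e_s+C\beta^{-\gamma}$ with $c\in(0,1)$. Thus $|e_s|\le C\beta^{-\gamma}$ for $s\ge2t$. For large $\beta$, $2t\le\beta^{\kappa'/2+\delta}$. $\square$

**Proof of Theorem 3.7.** In both cases we check the hypotheses of Lemma 4.5.

(i) Since $q>3$, we can choose $0<\lambda<M$ and $t$ with $2/\lambda<t<(q-1)/M$. Let $U$ be a smooth dissipative Morse double well on $\mathbb R$, with its non-global minimizer on the right and $\Delta/\Gamma$ as large as desired. Scale $U$ so that $\sup|U''|<1/t$, which does not change $\Delta/\Gamma$. Put
$$F(x,y)=U(x)+\tfrac\lambda2y^2,\qquad P_0=t\,\mathrm{Id},\qquad P_\pm=\begin{pmatrix}t&\pm\varepsilon\\\pm\varepsilon&t\end{pmatrix}.$$
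For small $\varepsilon>0$, all three matrices are allowed in (4.5). The program $P_0$ multiplies $y$ by $1-t\lambda<-1$, which gives property 2.

Start at a noncritical point. If $y=0$, applying $P_+$ makes $y\ne0$. Iterating $P_0$ then sends $|y|$ to infinity, while $x$ stays bounded because it follows a descent method for $U$. Once $|y|$ is large, one of $P_\pm$ moves $x$ to the right of both wells. Gradient descent then converges to the right-hand minimizer. This gives property 1.

(ii) Choose $t>1/M$ such that $|1-t\lambda|\ge3$ for every Hessian eigenvalue $\lambda$ at every critical point. If $\tau>Mt$, the map $R(x)=x-t\nabla F(x)$ is allowed in (4.5), because $q-1\ge\tau$. It gives property 2.

For small $r$, we have $|R(x)-a|\ge2|x-a|$ on each $\mathcal B(a,r)$, and the compact set
$$\mathcal A=\bigcup_{a\in\mathcal C}\{x:r\le|x-a|\le(1+tM)r\}$$
contains no critical point. The gradient descent map is injective and fixes $\mathcal C$, so a noncritical orbit converges to a critical point without reaching it. Hence gradient descent followed by iterations of $R$ brings every noncritical point into $\mathcal A$.

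Fix $x\in\mathcal A$, and put $g=\nabla F(x)$, $\ell=|\bar a-x|$ and $\mu=2M/3$. Then $|g|\le\mu\ell/2$ by smoothness, and $\ell\le C_F|g|$ by compactness, with $C_F$ depending only on $F$ and $M$. Taking $Q_k$ to be a multiple of a reflection or of the identity realizes any step
$$u_{k+1}=u_k-\eta g+\eta w,\qquad|w|\le\mu|u_k|.$$

First move along $-g$, with $|u_{k+1}|=\min\{|u_k|+\eta|g|,\ell\}$. The truncated step is allowed because $(1-\eta\mu)|u_k|+\eta|g|\le\ell$. This reaches the sphere $|u|=\ell$ within $C_F/\eta+1$ steps. From that sphere, every displacement of length at most $\eta\mu\ell/2$ is allowed. As $d\ge2$, we can move along the sphere to $\bar a-x$ within $2\pi/(\eta\mu)+1$ steps and remain there.

So, if $\tau\ge MC_F+3\pi+2$, one program maps $x$ to $\bar a$. It maps a neighborhood of $x$ into $\mathcal B(\bar a,r_1)$. A finite cover of $\mathcal A$ gives property 1. $\square$

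Theorem 3.8 is proved in Appendix A.

## 5 Conclusions and Future Work

SVRG-LD with sufficiently short epochs can be cooled without changing its step size or batch size. Beyond $(1+\eta M)^L=3$, even an arbitrarily deep global minimum can lose to a shallow one, although every noiseless epoch decreases the objective in expectation.

Apart from (3.1), our results are asymptotic in $\beta$, with problem-dependent constants, and Theorem 3.4 bounds the stationary error rather than the running time. We verified accessibility only for our constructions. Deciding when it holds for statistical models remains open, as do the boundary case $q=3$ and the exact threshold in dimension one.

## A Proof of Theorem 3.8

Choose $F\in C^2$ with $|F''|\le1$, with $F'(x)=x$ for $x\le1$, and with $F'$ affine of positive slope for large $x$. Require exactly three critical points $0<3<\bar a$, all nondegenerate, with $F''(\bar a)<1/6$. By making $|F'|$ small on $(3,\bar a)$, we can make $\Delta/\Gamma$ as large as we wish. With $M=2$ we have $\chi\le0.81/4$, so $16\chi L^2(\eta M)^3\le5600/L\le1$.

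**GLD and SGLD.** Their updates are $y=x-\eta c_iF'(x)+\sqrt{2\eta}\,v$, with $c_i\in[0.1,1.9]$ and $v=\sigma\epsilon_k$. They satisfy (P). With $u=y-x$ and $g=F'(x)$, the action is $J=\min_i|u+\eta c_ig|^2/(4\eta)$. For the minimizing index,
$$c_i(F(y)-F(x))\le c_igu+\frac{u^2}{2\eta}=2J-\frac\eta2c_i^2g^2.$$
Also $J\le u^2/(2\eta)+2\eta g^2$, $u^2\le8\eta J+8\eta^2g^2$ and $|F'(y)|\le|g|+|u|$. These bounds give (4.3) with $h=\eta$ and an absolute $\Lambda$. The proofs of Lemma 4.1 for $q<3$ and of Theorem 3.4(a) use the algorithm only through (P) and (4.3). Hence both algorithms select $0$ once $\Delta>3\Lambda^3\Gamma$. Fix such an $F$. From now on, all constants are independent of $L$.

**Noiseless SVRG epochs.** Within an epoch, the displacement from the snapshot obeys $u_{k+1}=(1-\eta t_k)u_k-\eta F'(x)$, with difference quotients $t_k\in[-2,2]$. Thus
$$T_\omega x=x-PF'(x),\qquad0.49<\varphi(2)\le P\le C.$$
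Near $\bar a$, all $t_k$ are nonnegative, so $P\le6$. Consequently, for small $r$ and every $\omega$,
$$|T_\omega x-\bar a|\le(1-c)|x-\bar a|\quad\text{on }\mathcal U:=\mathcal B(\bar a,r).\tag{A.1}$$
It suffices to prove (3.1) for such $r$.

Let $T_i$ be the epoch that uses only $f_i$. The inner map of $T_2$ is $z\mapsto z-\eta(1.9F'(z)-0.9F'(x))$. It is increasing, it moves $x$ towards the minimizer of its well, and it moves that minimizer towards $x$. Hence $T_2$ moves $x$ towards that minimizer by at least $0.49|F'(x)|$, without passing it.

For $x\le1$, we have $T_2x=\varsigma x$ with $\varsigma=1-\varphi(1.9)\in(0.47,0.48)$. Since $F'(z)\le z$ everywhere, comparison with the quadratic case gives
$$T_1x\ge-\varrho x\quad(x\le1),\qquad\varrho=\varphi(0.1)-1\in[3.5,5].$$
Equality holds when $-\varrho x\le1$, because the quadratic iterates move monotonically from $x$ to $-\varrho x$.

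Given $x\in(0,\varsigma)$, apply $T_1T_2^jT_1$, with $j\ge0$ minimal such that $\varsigma^j\varrho^2x\le1$. The result either equals $\varrho^2x$ or lies in $(\varsigma,1]$. Repeating this reaches $[\varsigma,1]$, and then $T_1^2$ leads into $[5,C]$. Therefore, for each small $\delta>0$, each of the points $\delta$ and $3+\delta$ can be sent into $\mathcal B(\bar a,r/2)$ by $k-1$ noiseless epochs, with $k$ independent of $L$.

**Adding the noise.** Put $[v]=\max_{j<L}|\sqrt{2\eta}\sum_{i\le j}v_i|$. Grönwall's inequality and the Gaussian maximal inequality give
$$|\Psi_\omega(x,v)-\Psi_\omega(x',v')|\le C(|x-x'|+[v-v']),\qquad\mathbb P([\sigma\xi]>z)\le2e^{-\beta z^2/24}.$$
By (A.1), the chain leaves $\mathcal U$ in one epoch with probability at most $2e^{-c_1\beta}$.

For $a\in\{0,3\}$ and $|x-a|<\delta$, the control used in (B.2) below sends $x$ to $a+\delta$ with action at most $C_1\delta^2$. Fix $\delta$ so that $C_1\delta^2\le c_1/2$ and both balls $\mathcal B(a,\delta)$ miss $\mathcal U$. Prescribe the mini-batches of $k$ epochs, and apply (1.1) to the set where $[v]$ is small in each epoch. For $\beta\ge C$ this gives
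$$\mathbb P_x(W_k\in\mathcal U)\ge\tfrac12\,2^{-kL}e^{-c_1\beta/2}.$$
Under stationarity,
$$\mathbb P(W_0\notin\mathcal U,W_k\in\mathcal U)=\mathbb P(W_0\in\mathcal U,W_k\notin\mathcal U)\le2ke^{-c_1\beta}.$$
The two balls thus have total mass at most $4k\,2^{kL}e^{-c_1\beta/2}$, which is at most $C/\beta$ when $\beta\ge CL$. Outside these balls and $\mathcal U$, $|F'|$ is bounded below, and Lemma 4.1 gives $\int|F'|^2d\nu_\beta\le CL/\beta$. This proves (3.1) for $\beta\ge CL$. For smaller $\beta$ it is trivial. $\square$

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 4.1

If $q<3$, take expectations in the first line of (4.3), using $J(x,W_1)\le\sigma^2|\xi_0|^2/2$. Lemma 4.2 is proved independently below.

Under the second alternative, start an epoch at $x$, and put
$$G=\sum_{k<L}\mathbb E|\nabla F(Z_k)|^2,\qquad\Sigma=\sum_{k<L}\mathbb E|Z_k-x|^2.$$
The vector $Z_k-x+\eta\sum_{j<k}\nabla F(Z_j)$ is a martingale with second moment at most $\eta^2\chi M^2\Sigma+2\eta kd\sigma^2$. By Cauchy–Schwarz and summation over $k$,
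$$\Sigma\le\eta^2L^2G+2L\chi(\eta M)^2\Sigma+2\eta L^2d\sigma^2.$$
Since $(L\chi(\eta M)^2)^2\le\chi L^2(\eta M)^3\le1/16$, we get $\Sigma\le2\eta^2L^2G+4\eta L^2d\sigma^2$. Smoothness now yields
$$\mathbb E_xF(W_1)-F(x)\le-\frac\eta2G+\frac12\chi\eta^2M^3\Sigma+\tau d\sigma^2\le-\frac{7\eta}{16}G+(\tau+1)d\sigma^2.$$
As $G\ge|\nabla F(x)|^2$, this proves (4.1).

Put $V=1+F-F^*$. It has compact sublevel sets and satisfies $V\le C(1+|\nabla F|^2)$. Hence $\mathbb E_xV(W_1)\le(1-c)V(x)+C$, which gives the uniform bound on the means. By (P), the transition density is positive and continuous. A chain with these two properties has a unique invariant law $\nu$, with $\int Vd\nu<\infty$ and $\mathbb E_x\phi(W_s)\to\int\phi\,d\nu$ whenever $|\phi|\le V$ [20, Theorem 15.0.1]. Integrating (4.1) against this law gives the gradient bound. $\square$

### B.2 Proof of Lemma 4.2

Choose $\omega,v$ attaining $J=J(x,y)$, and put $u=y-x$. The inner displacements satisfy
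$$u_{k+1}=u_k-\eta g+\eta w_k+\zeta_k,\qquad|w_k|\le M|u_k|,\qquad\zeta_k=\sqrt{2\eta}\,v_k.$$
Let $\ell=\sum_k|\zeta_k|\le2\sqrt{hJ}$ and $q_k=(1+\eta M)^k$. Induction gives $|u_k|\le(q_k-1)|g|/M+q_k\ell$. Summing the recursion gives
$$|u+hg|\le(q-1-\tau)|g|/M+q\ell.\tag{B.1}$$
Thus $|Mu+g|\le\vartheta|g|+Mq\ell$, where $\vartheta=|1-\tau|+q-1-\tau\ge0$.

If $\tau\le1$, then $\vartheta\le e^\tau-2\tau\le1-\tau/4$. If $\tau\ge1$, then $\vartheta=q-2$, which is less than one exactly when $q<3$. Since $\tau\le q-1<2$, in both cases $\tau/(1-\vartheta)\le8/(3-q)$. Smoothness and convexity of the square give
$$F(y)-F(x)\le\frac{|Mu+g|^2-|g|^2}{2M}\le-\frac{1-\vartheta}{2\tau}h|g|^2+\frac{18\tau}{1-\vartheta}J.$$
This is the first line of (4.3).

For any $\omega$ and any value of $q$, we can force $u_k=ku/L$ using $|\zeta_k|\le(|u+hg|+\tau|u|)/L$. Hence
$$J(x,y)\le\frac{(|u+hg|+\tau|u|)^2}{4h},\qquad J(y,x)\le\frac{(|u-hg|+2\tau|u|)^2}{4h},\tag{B.2}$$
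where the second bound also uses $|\nabla F(y)-g|\le M|u|$. Put $E=J+h|g|^2$. Since $q-1\le q\tau$, (B.1) gives $|u|^2\le ChE$. The other two lines of (4.3) follow.

If $\tau\le1$, then $q-1-\tau\le\tau^2$ and $q\le1+2\tau$. So (B.1) gives $|u+hg|^2/(4h)\le J+C\tau E$. Combine (B.2) with
$$\frac{|u-hg|^2}{4h}=\frac{|u+hg|^2}{4h}-\langle u,g\rangle,\qquad|F(y)-F(x)-\langle u,g\rangle|\le\frac M2|u|^2\le C\tau E.$$
This proves (4.4). $\square$

### B.3 Proof of Lemma 4.3

(a) Fix one $\omega$. By (4.3), the squared gradients along every orbit of $T_\omega$ are summable, so the orbit approaches $\mathcal C$. By (P), it converges to one point of $\mathcal C$.

Given a partition $\mathcal C_1,\mathcal C_2$, let $O_j$ be the set of points whose orbit converges in $\mathcal C_j$. These two nonempty sets partition $\mathbb R^d$, so they are not both open. After relabeling, some $x\in O_1$ lies in $\overline{O_2}$. By continuity, so does its orbit, and hence so does its limit $a\in\mathcal C_1$. Jump from $a$ to a nearby point of $O_2$, follow its orbit, and finally jump to its limit. By the second line of (4.3), the total action can be made arbitrarily small. Since $\mathcal C_2$ is finite, an edge crosses the partition.

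For the last claim, consider a path from $a$ to $a'$ with action $\varepsilon$. By (4.3), its reversal has action at most $\Lambda\varepsilon+\Lambda^3\varepsilon+\Lambda^2(F(a)-F(a'))$. Let $\varepsilon\to0$.

(b) Put $\mathcal U_j=\bigcup_{a\in\mathcal C_j}\mathcal B(a,r)$, and let $R\ge1$ be the first return time to $\mathcal U_1\cup\mathcal U_2$. The first-return chain preserves the restriction of $\nu_\beta$. Therefore
$$\Phi:=\mathbb P_{\nu_\beta}(W_0\in\mathcal U_1,W_R\in\mathcal U_2)=\mathbb P_{\nu_\beta}(W_0\in\mathcal U_2,W_R\in\mathcal U_1).$$
By (4.3), a jump in either direction between a critical point and a point of its ball has action at most $Cr^2$. Take $Cr^2\le\varepsilon/10$.

For a lower bound, fix a path from $a\in\mathcal C_1$ to $a'\in\mathcal C_2$ with action at most $S(a,a')+\varepsilon/10$. For $x\in\mathcal B(a,r)$, prepend the jump from $x$ to $a$, and call the resulting length $k$. The Lipschitz property and (1.1) give $\mathbb P_x(W_k\in\mathcal B(a',r))\ge ce^{-\beta(S(a,a')+\varepsilon/5)}$, uniformly in $x$. Such a trajectory contains a visit to $\mathcal U_1$ whose next return is to $\mathcal U_2$. By stationarity,
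$$k\Phi\ge c\,\nu_\beta(\mathcal B(a,r))\,e^{-\beta(S(a,a')+\varepsilon/5)}.$$

For an upper bound, start in $\mathcal B(a',r)$ with $a'\in\mathcal C_2$. The gradient is bounded below outside the balls. By the first line of (4.3), there is therefore $k'$ such that $R>k'$ forces the first $k'$ epochs to have action greater than $\max_{\mathcal C\times\mathcal C}S$. So, whether or not $R\le k'$, the event $W_R\in\mathcal U_1$ implies
$$\frac{\sigma^2}2\sum_{s<k'}|\xi_s|^2\ge\min_{a\in\mathcal C_1}S(a',a)-\varepsilon/5.$$
The chi-square tail bound, with a fixed number of degrees of freedom, gives
$$\Phi\le Ce^{\varepsilon\beta/2}\max_{a,a'}\nu_\beta(\mathcal B(a',r))\,e^{-\beta S(a',a)}.$$
Combining the two bounds proves the claim for large $\beta$. $\square$

### B.4 Proof of Lemma 4.4

Translate $a$ to the origin and write $\rho=\rho_a$. We need the following auxiliary lemma.

**Lemma B.1.** Fix $p>0$. For all but finitely many $\theta>0$, there is a continuous function $V$, positively homogeneous of degree $p$, such that
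$$\mathbb EV(A_\omega v)\ge\theta V(v)+|v|^p\quad\text{for all }v.$$
If $\theta>\rho(p)$, it is negative away from the origin. If $\theta<\rho(p)$, it is positive somewhere.

By homogeneity and uniform continuity on compact sets, for every $\varepsilon>0$,
$$|V(y+z)-V(y)|\le\varepsilon|y|^p+C_\varepsilon|z|^p.\tag{B.3}$$

(a) At a local minimizer, expanding (4.1) with $\sigma=0$ to second order gives
$$\mathbb E\langle HA_\omega v,A_\omega v\rangle\le\langle Hv,v\rangle-2c|Hv|^2.$$
Hence $\rho(2)<1$. By Jensen's inequality, $\rho(p)^{1/p}$ is nondecreasing. Also $\rho(p)\le\rho(2)C^{p-2}$ for $p\ge2$. These facts give $\kappa>2$. Hölder interpolation between $2$ and an exponent in $(p,\kappa)$ then shows that $\rho(p)<1$ for all $0<p<\kappa$.

At any other critical point, $H$ has a negative eigenvalue. Unbiasedness gives $\mathbb EA_\omega=(\mathrm{Id}-\eta H)^L$. Since $\mathbb E\|\Pi_s\|\ge\|\mathbb E\Pi_s\|$, we get $\rho(1)>1$.

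(b) Take $\theta\in(\rho(p),1)$ in Lemma B.1. Then $\tilde V=-V$ is comparable to $|x|^p$. Given $\delta>0$, for small $r$ and $|x|<r$ we have
$$|\Psi_\omega(x,\sigma\xi)-A_\omega x|\le\delta|x|+C\sigma|\xi|.$$
Choosing first $\varepsilon$ in (B.3) and then $\delta$ gives $\mathbb E_x\tilde V(W_1)\le\theta\tilde V(x)+C\sigma^p$. Optional stopping at $\mathcal T\wedge t$ proves the first estimate. Iterating for the chain killed at $\mathcal T$ proves the second.

(c) Here $\rho(p)>1$. Take $\theta\in(1,\rho(p))$ in Lemma B.1, and a unit vector $v$ with $V(v)>0$. Run two copies of the chain from $y+\sigma v$ and $y$, with the same mini-batches and noise. Let $Y_s$ be their difference, and let $\mathcal T'\ge0$ be the first time either is outside $\mathcal B(0,r)$.

For $s<\mathcal T'$, write $Y_{s+1}=A_{\omega_s}Y_s+z$. Always $|z|\le C|Y_s|$. Since $\Psi_\omega$ is $C^1$, we have $|z|\le\delta|Y_s|$ when $r$ is small and $\sigma|\xi_s|\le r$. The latter event has probability tending to one. By (B.3), the process $\theta^{-(s\wedge\mathcal T')}V(Y_{s\wedge\mathcal T'})$ is therefore a submartingale for small $r$ and $\sigma$. As $|Y_{s\wedge\mathcal T'}|\le C$,
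$$\sigma^pV(v)\le C\,\mathbb P(\mathcal T'\le t)+C\theta^{-t}.$$
Take $t=\lceil C\log(1/\sigma)\rceil$, and let $e(y)$ be the probability that the chain started at $y$ is outside $\mathcal B(0,r)$ at some time in $[0,t]$. We have shown that
$$e(y)+e(y+\sigma v)\ge c\sigma^p\quad\text{for every }y\in\mathbb R^d.$$

By (P), $W_1=X+\sqrt{2\eta}\,\sigma\epsilon$, with $\epsilon$ standard Gaussian and independent of $X$. Given $X$, the density of $W_1$ is at least $c\sigma^{-d}$ on $\mathcal B(X,2\sigma)$. Integrating the last display over $y\in\mathcal B(X,\sigma)$ gives $\mathbb E_xe(W_1)\ge c\sigma^p$ for every $x$.

Finally, except with probability $O(te^{-c\beta})$, all of the first $t+1$ epochs have $\sigma|\xi_s|\le r$. The exit point then lies in $\mathcal B(0,Cr)\setminus\mathcal B(0,r)$, with $C$ independent of $r$. For small $r$, this set is contained in $\mathcal D_r$. $\square$

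### B.5 Proof of Lemma 4.5

Translate so that $\bar a=0$ and $F(0)=0$. For any $\delta>0$, there is a smooth $\psi:\mathbb R^d\to[0,1]$ that vanishes near $0$, equals one outside $\mathcal B(0,r_1/2)$, and satisfies
$$|x|\,|\nabla\psi|+|x|^2\|\nabla^2\psi\|\le\delta.$$
A slowly varying function of $\log|x|$ has these properties. For each matrix $Q$ occurring in a program, put
$$G_Q(x)=\psi(x)\big(\tfrac12x^\top Qx-F(x)\big).$$
The bracket is at most $M|x|^2$ in absolute value, and its gradient has norm at most $2M|x|$. Hence the Hessian of $F+G_Q$ is within $5M\delta$ of $(1-\psi)\nabla^2F+\psi Q$. For small $\delta$, every $F+G_Q$ is $M$-smooth.

Take as components $B$ copies of each $F+G_Q$, $B$ copies of $F$, and $n'$ copies of $F-(B/n')\sum_QG_Q$. Their average is $F$. For large $n'$ they are all $M$-smooth. Jensen's inequality gives $\chi=O(1/n')$, so Assumption 3.3 holds.

While the snapshot and the current iterate are outside $\mathcal B(0,r_1)$, the batch of copies of $F+G_Q$ performs exactly the program step with matrix $Q$. The batch of copies of $F$ performs a gradient descent step, whatever the snapshot is. Follow the composition from property 1 until an iterate first enters $\mathcal B(0,r_1)$, and use only copies of $F$ afterwards. Gradient descent contracts this ball towards $0$, so $\bar a$ is accessible.

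All components equal $F$ near $\bar a$. There $A_\omega=(\mathrm{Id}-\eta H)^L$ has norm less than one, so $\kappa(\bar a)=\infty$. Every other minimizer has finite index by property 2 and Remark 3.6. The remaining critical points have finite index by Lemma 4.4(a). $\square$

Taking $\psi\equiv1$ instead, and pooling the programs of Theorem 3.7(ii) over all minimizers, gives splittings that satisfy the hypotheses of Theorem 3.5(i).

## C Proof of Auxiliary Lemma B.1

Choose a basis in which all $A_\omega$ are block upper triangular, and in which each family of diagonal blocks has no nontrivial common invariant subspace. Let $\Pi_s^{(j)}$ and $\rho_j\le\rho(p)$ be the products and the growth rate for block $j$. Exclude the values $\theta=\rho_j$.

If $\rho_j<\theta$, choose $k$ with $\mathbb E|\Pi_k^{(j)}v|^p\le\theta^k|v|^p/2$ for all $v$.

If $\rho_j>\theta$, we claim that some $k$ gives $\mathbb E|\Pi_k^{(j)}v|^p\ge2\theta^k|v|^p$ for all $v$. For a unit vector $v$, its images under products of fewer than $d$ diagonal blocks, including the empty product, span the block space. By compactness, for every matrix $X$ one of these images $w$ satisfies $|Xw|\ge c\|X\|$, with $c$ independent of $v$ and $X$. Independence then gives
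$$C\,\mathbb E|\Pi_k^{(j)}v|^p\ge\sum_{i<d}\mathbb E|\Pi_{k+i}^{(j)}v|^p\ge c\,\mathbb E\|\Pi_k^{(j)}\|^p\ge c\rho_j^k.$$
This proves the claim for large $k$.

Define
$$V_j(v)=\operatorname{sign}(\rho_j-\theta)\sum_{s<k}\theta^{-s}\,\mathbb E|\Pi_s^{(j)}v|^p.$$
In both cases, telescoping gives $\mathbb EV_j(A_\omega^{(j)}v)-\theta V_j(v)\ge\theta|v|^p/2$.

Put $V(v)=\sum_jV_j(v_j)$. For the block diagonal parts $\hat A_\omega$, the quantity $\mathbb EV(\hat A_\omega v)-\theta V(v)$ has a positive minimum on the unit sphere. Rescaling the coordinates of block $j$ by $\varepsilon^j$ preserves the diagonal blocks and makes the other blocks arbitrarily small. By uniform continuity, the minimum remains positive for the full matrices in the rescaled coordinates. Returning to the original coordinates and multiplying $V$ by a constant gives the required inequality.

If $\theta>\rho(p)$, every $V_j$ is negative away from zero, and so is $V$. Conversely, if every $\rho_j<\theta$, then $-V$ is comparable to $|v|^p$, and iterating the inequality gives $\rho(p)\le\theta$. Thus $\theta<\rho(p)$ forces some $\rho_j>\theta$, and $V$ is positive on the nonzero vectors of that coordinate block. $\square$
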